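\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newcommand{\comp}{\mathrm{Comp}}
\newcommand{\parcomp}{\mathrm{Par}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The cost of iterated composition for transformers with infinite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many ReLU neurons a one-layer softmax transformer with infinite precision needs to iterate a function on $n$ points $k$ times. For $3\le k\le n^{1/2-\varepsilon}$, any constant number of heads, and unrestricted embedding dimension, the answer is $\Theta(k\sqrt{n\log n})$. Up to logarithms, this is the product of what VC dimension and communication complexity can give separately. In contrast, an OR of $k$ independent compositions costs only $O((\sqrt n+k)\log^2 n)$ neurons.
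\end{abstract}

\section{Introduction}

Peng, Narayanan, and Papadimitriou~\cite{peng} identified \emph{function composition} as a basic task on which a single transformer layer fails. Their proof assumes that numbers are stored with few bits. Kozachinskiy~\cite{koz} removed this assumption. He considered 1-layer softmax transformers over the reals that get the table of a function $\phi\colon\{1,\ldots,n\}\to\{1,\ldots,n\}$ and decide whether $\phi(\phi(1))=1$. He showed that they need polynomially large embedding dimension or polynomially many ReLU neurons in the output MLP. Attention can hand the MLP the whole table, packed into a few real numbers, so this is a statement about the price of unpacking.

Is this price paid once, or again at every step of a longer composition? That is, how many neurons does it take to decide whether $\phi^k(1)=1$, where $\phi^k$ is the $k$-th iterate of $\phi$? The table is the same at every step, and a neuron may reuse everything computed before it, so one could hope for large savings.

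The available techniques do not answer this. The argument of~\cite{koz} was extended in~\cite{strassen} to many heads and to all functions of large \emph{split VC dimension}. This is the largest VC dimension obtained by treating some tokens as inputs and the others as parameters. For our task it is at most $n\log n$, whatever $k$ is. Since $O(\sqrt V)$ neurons can attain split VC dimension $V$, this measure cannot give more than $O(\sqrt{n\log n})$. Vardi, Reichman, Pitassi, and Shamir~\cite{vrps} proved size lower bounds for ReLU networks with real weights through \emph{communication complexity}. But two players can find $\phi^k(1)$ by exchanging $O(k\log n)$ bits, however the tokens are split. Recent work on real-valued transformers concerns other resources, such as the number of heads~\cite{hsu,heads}, or several layers, where the known bounds on the split VC dimension exceed $n\log n$~\cite{dooley}.

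\medskip

We show that the price is paid in full at every step. With a constant number of heads and embedding dimension $d$, the least number of neurons for $3\le k\le n/2$ is
\[
\Theta\left(k\cdot\max\left\{\sqrt{n\log n},\ \frac{n\log n}{d}\right\}\right),
\]
as long as this quantity is at most $n^{1-\varepsilon}$. Up to polylogarithmic factors, the formula remains valid until it reaches $n$, and then the cost stops growing. With $n^{o(1)}$ heads, we lose only a factor of $n^{o(1)}$. The lower bound needs no assumption on the dimension, on the weights, or on the depth of the MLP. In particular, it holds for plain ReLU networks that get $\phi$ in one-hot encoding.

The proof applies a VC-type count many times to the same network. We cut the neurons into blocks of about $\sqrt{n\log n}$. Once it is known which earlier neurons are active, a block sees only a few linear forms of the attention output, and the count shows that it cannot follow two pointers. We then fix the activations of the block on a large combinatorial rectangle of inputs and move to the next block. Processing a ReLU network neuron by neuron in a protocol is an idea from~\cite{vrps}. Keeping the next pointer nearly uniform on a rectangle is the usual approach to pointer chasing~\cite{nw,myz}. We do not bound the number of rounds, however: our protocol makes a round for every neuron, and it is the count that prevents progress.

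We end by showing that the factor $k$ comes from each step depending on the previous one. Deciding whether $\phi(\phi(i))=1$ for at least one $i\le k$ takes only $O((\sqrt n+k)\log^2 n)$ neurons. For this task, the price really is paid once.

\section{The model}

We write $[n]=\{1,\ldots,n\}$, and all logarithms are binary. A function $\phi\colon[n]\to[n]$ is given as the sequence of $n$ tokens $\phi(1),\ldots,\phi(n)$. For $k\in[n]$, we study two Boolean functions of $\phi$:
\begin{itemize}
\item Iterated composition: $\comp_n^k(\phi)=1$ if and only if $\phi^k(1)=1$. The function studied in~\cite{koz} is $\comp_n^2$.
\item Parallel composition: $\parcomp_n^k(\phi)=1$ if and only if $\phi(\phi(i))=1$ for some $i\in[k]$.
\end{itemize}

\begin{definition}
A 1-layer transformer $T$ with $H$ heads, embedding dimension $d$, and $m$ neurons consists of
\begin{itemize}
\item a positional encoding $\mathrm{enc}\colon[n]\times[n]\to\R^d$ and a vector $h\in\R^d$;
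\item matrices $K_s,Q_s\in\R^{d\times d}$ for $s\in[H]$;
\item an output MLP $\mathcal N\colon\R^{Hd}\to\R$, given by a sequence of $m$ neurons. Each neuron applies $\relu(z)=\max\{z,0\}$ to its \emph{pre-activation}, an affine function of the inputs and of the earlier neurons. The value of $\mathcal N$ is an affine function of the inputs and of all neurons.
\end{itemize}
\end{definition}

On input $\phi$, we put $z_i=\mathrm{enc}(i,\phi(i))$ and
\[
\widehat h_s=\frac{\sum_{i=1}^n e^{\langle K_sz_i,Q_sh\rangle}z_i}{\sum_{i=1}^n e^{\langle K_sz_i,Q_sh\rangle}},\qquad s\in[H].
\]
The transformer outputs $1$ if $\mathcal N(\widehat h_1,\ldots,\widehat h_H)>0$, and $0$ otherwise.

This is the model of~\cite{koz}, with several heads as in~\cite{strassen}. The residual term $h$ and any value or output matrices are absorbed into $\mathcal N$. We allow connections that skip layers. Our upper bounds use them, and our lower bound covers strictly layered networks as a special case.

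We regard the value of $\mathcal N$ as the pre-activation of an $(m+1)$-st neuron. The \emph{status} of a neuron is the bit saying whether its pre-activation is positive. Thus, the output of $T$ is the status of the last neuron. If the statuses of the first $t$ neurons are constant on a set of inputs, then on this set their values are fixed affine functions of $\widehat h_1,\ldots,\widehat h_H$, and so is the next pre-activation.

\section{Proofs}

We use three facts about real polynomials of degree at most $E\ge1$ in $D\ge 1$ variables.
\begin{itemize}
\item[(F1)] For one such polynomial $P$, the set $\{P\ne0\}$ has at most $6(2E)^D$ connected components~\cite[Theorem 2]{warren}.
\item[(F2)] Any $t\ge1$ such polynomials have at most $(22Et)^D$ sign patterns in $\{-,0,+\}^t$. For $t\ge D$ this follows from the bound $(8eEt/D)^D$ in~\cite[Corollary 2.1]{gj}, and for $t<D$ it is trivial.
\item[(F3)] For any $\binom{E+D}{D}-1$ finite subsets of $\R^D$, there is such a polynomial $P\not\equiv0$ that \emph{bisects} them all: each of $\{P>0\}$ and $\{P<0\}$ contains at most half of every subset~\cite[Section 4]{gk}.
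\end{itemize}

The following lemma lets us fix the status of a neuron on a rectangle. For one head, it amounts to sorting $X$ and cutting it into intervals. For several heads, we use the polynomial partitioning of Guth and Katz~\cite{gk}, keeping track of the dimension.

\begin{lemma}\label{lem:partition}
Let $X,Y$ be finite nonempty sets, let $0<\eta<1$, and let
\[
F(f,g)=\mu+\sum_{s=1}^H\frac{\alpha_s(f)+\beta_s(g)}{p_s(f)+q_s(g)},\qquad f\in X,\ g\in Y,
\]
where $\mu\in\R$, the functions $\alpha_s,\beta_s$ are real, and the functions $p_s,q_s$ are positive. Then $X$ has a partition into $(2H/\eta)^{O(H^2)}$ parts with the following property. For every $g\in Y$, the parts on which the truth value of $F(f,g)>0$ is not constant contain at most $\eta|X|$ elements in total.
\end{lemma}

\begin{proof}
By decreasing $\mu$ slightly, we may assume that $F$ is never $0$ on $X\times Y$. Put $D=2H$ and identify $f$ with the point $(\alpha_1,p_1,\ldots,\alpha_H,p_H)\in\R^D$. Perturb these points, preserving the signs of $F$ and of all $p_s$, so that their $D|X|$ coordinates are algebraically independent over $\mathbb Q$. Then, for any $E$, no nonzero polynomial of degree at most $E$ vanishes at $\binom{E+D}{D}$ of the points. Indeed, the corresponding interpolation determinant is a nonzero integer polynomial in their coordinates.

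Let $R$ be the least power of $2$ with $R\ge(20H^3)^{D}/\eta$. Starting from the single set $X$, repeat the following $D\log R$ times: bisect all current sets by one polynomial, drop the points where it vanishes, and split each set by its sign. Since $\binom{E+D}{D}\ge(1+E/D)^D\ge1+(E/D)^D$, by (F3) degree $D2^i$ is enough in each of the first $iD$ steps. Let $P$ be the product of all these polynomials and of the coordinates $p_1,\ldots,p_H$. Its degree is at most
\[
\sum_{i=1}^{\log R}D^22^i+H\le 9H^2R=:E.
\]
Each component of $\{P\neq0\}$ contains at most $|X|/R^D$ of our points. As parts, we take the intersections of $X$ with these components, and a singleton for each point with $P=0$. By (F1), the number of parts is at most $6(2E)^D+\binom{E+D}{D}\le7(2E)^D=(2H/\eta)^{O(H^2)}$.

Fix $g$. A component that meets $X$ lies in the region $p_1,\ldots,p_H>0$, where $F(\cdot,g)$ is continuous. If $F(\cdot,g)$ takes both signs on the component, it therefore has a zero there. Solving $F(\cdot,g)=0$ for $\alpha_1$ gives $\alpha_1=V(y)/U(y)$, where $y$ lists the other $D-1$ coordinates, $U=\prod_{s\ge2}(p_s+q_s(g))$, and $\deg V\le H$. The polynomial
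\[
\widetilde P(y)=U(y)^{E+1}\,P\big(V(y)/U(y),\,y\big)
\]
is divisible by $U$ and has degree at most $H(E+1)\le10H^3R$. The map $y\mapsto(V(y)/U(y),y)$ sends $\{\widetilde P\ne0\}$ continuously into $\{P\ne0\}$, and its image contains all the zeros just mentioned. By (F1), these zeros lie in at most $6(20H^3R)^{D-1}$ components. Together, these components contain at most $6(20H^3)^{D-1}|X|/R\le\eta|X|$ of our points.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $3\le k\le n/2$, and let a 1-layer transformer with $H$ heads, embedding dimension $d$, and $m$ neurons compute $\comp_n^k$. If
\[
\lambda:=\log\frac{n}{(m+1)H^2\log n}\ge C,
\]
then
\[
m+1\ge c\,k\cdot\max\left\{\sqrt{\frac{\lambda n}{H}},\ \frac{\lambda n}{Hd}\right\}.
\]
\end{theorem}

\begin{proof}
\emph{Parameters.} Put $\gamma=1/100$, $N=\lfloor n/4\rfloor$, and $\Gamma=[N]\times\{\go,\yes,\no\}$. We call the two components of an element of $\Gamma$ its \emph{pointer} and its \emph{label}. Since $\lambda>0$, we have $m+1\le n$, $H\le\sqrt n$, and $n\ge2^\lambda$. Let $J$ be the bound on the number of parts in Lemma~\ref{lem:partition} for $\eta=\gamma/n$. Choose an absolute constant $C_1$ so that $\kappa=C_1H^2\log n$ satisfies $2^\kappa\ge2J|\Gamma|^2/\gamma$. Define
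\[
\Delta=(m+1)\kappa=C_1n2^{-\lambda},\qquad \rho=\frac{\Delta}{\gamma^2N},
\]
\[
w=\left\lfloor10^{-4}\max\left\{\sqrt{\frac{\lambda n}{H}},\ \frac{\lambda n}{Hd}\right\}\right\rfloor,\qquad d'=\min\{d,w\}.
\]
Whichever term attains the maximum, $Hd'w\le10^{-4}\lambda n$. Also, $w\ge\lfloor10^{-4}n^{1/4}\rfloor$ once $\lambda\ge1$. Hence, for a large enough $C$,
\begin{equation}\label{eq:par}
\lambda\ge1000,\qquad \rho\le2^{-\lambda/2},\qquad 2^w\ge22HN,\qquad 4Hd'w\le\frac{\lambda N}{500}.
\end{equation}
In particular, $\rho\le\gamma$ and $\Delta\le N$.

As $\lfloor(k-1)/2\rfloor\ge k/4$, it is enough to show that $m+1>w\lfloor(k-1)/2\rfloor$. Suppose not. Then the $m+1$ neurons split into $r$ consecutive nonempty \emph{blocks} of size at most $w$, where $2r+1\le k$. Let $t_j$ be the number of neurons in the first $j$ blocks.

\medskip
\emph{Hard inputs.} Put $\ell=k-2r-1$. Since $2N+\ell<n$, we can choose distinct points
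\[
A_1=1,\ A_2,\ldots,A_N,\qquad B_1,\ldots,B_N,\qquad G_1,\ldots,G_\ell
\]
in $[n-1]$. Put $G_0=1$. Alice holds $f\in\Gamma^N$, Bob holds $g\in\Gamma^N$, and together they define $\phi$ as follows:
\[
\phi(A_i)=\begin{cases}B_x& f(i)=(x,\go),\\ G_\ell& f(i)=(x,\yes),\\ n& f(i)=(x,\no),\end{cases}
\qquad
\phi(B_i)=\begin{cases}A_x& g(i)=(x,\go),\\ G_\ell& g(i)=(x,\yes),\\ n& g(i)=(x,\no).\end{cases}
\]
We set $\phi(G_i)=G_{i-1}$ for $i\in[\ell]$. All other points, including $n$, are fixed by $\phi$. If $\phi^{2r}(1)=A_u$, then $\comp_n^k(\phi)=1$ when $f(u)$ has label $\yes$, and $\comp_n^k(\phi)=0$ when it has label $\no$.

As in~\cite{koz}, we write
\begin{equation}\label{eq:split}
\widehat h_s=\frac{a_s(f)+b_s(g)}{p_s(f)+q_s(g)},
\end{equation}
where $b_s\in\R^d$ and $q_s>0$ collect the terms of the positions $B_1,\ldots,B_N$, while $a_s\in\R^d$ and $p_s>0$ collect all other terms.

For a nonempty $X\subseteq\Gamma^N$, put $\delta(X)=\log(|\Gamma|^N/|X|)$. Call $u\in[N]$ \emph{fresh} for $X$ if, for a uniformly random $f\in X$, the distribution of $f(u)$ is within total variation distance $\gamma$ of the uniform distribution on $\Gamma$. If $u$ is not fresh, then by Pinsker's inequality the entropy of $f(u)$ is at most $\log|\Gamma|-\gamma^2$. By subadditivity of entropy,
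\begin{equation}\label{eq:fresh}
\text{at most $\delta(X)/\gamma^2$ coordinates are not fresh for $X$.}
\end{equation}

\medskip
\emph{The invariant.} For each $j=0,\ldots,r$, we find nonempty sets $X,Y\subseteq\Gamma^N$ and $u\in[N]$ such that:
\begin{itemize}
\item[(a)] the statuses of the first $t_j$ neurons are constant on $X\times Y$;
\item[(b)] $\phi^{2j}(1)=A_u$ everywhere on $X\times Y$, and $u$ is fresh for $X$;
\item[(c)] $\delta(X)+\delta(Y)\le t_j\kappa$.
\end{itemize}
For $j=r$, this gives a contradiction. The output of the transformer is constant on $X\times Y$ by (a), while by (b) both $\yes$ and $\no$ occur as labels of $f(u)$.

For $j=0$, take $X=Y=\Gamma^N$ and $u=1$. Now let (a)--(c) hold for some $j<r$. Let $w'=t_{j+1}-t_j$, and let $\pi(f,g)\in\{0,1\}^{w'}$ list the statuses of the neurons in block $j+1$. Sample $(f,g)$ uniformly from $X\times Y$. Let $x$ be the pointer of $f(u)$, and let $v$ be the pointer of $g(x)$.

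\medskip
\emph{Step 1: the block cannot confine $v$ to a short list.} We claim that for any sets $L(f,\pi)\subseteq[N]$ of size at most $\rho N$, indexed by $f\in X$ and $\pi\in\{0,1\}^{w'}$,
\begin{equation}\label{eq:list}
\Pr\big[v\in L(f,\pi(f,g))\big]\le3\gamma.
\end{equation}
Let $I$ be the set of possible values of $x$. For $i\in I$, among all $f\in X$ with $x=i$, choose $f_i$ that maximizes the probability of the event in~\eqref{eq:list} over $g\in Y$. Denote this probability by $\theta_i$. We first count the values of
\[
\Pi(g)=\big(\pi(f_i,g)\big)_{i\in I},\qquad g\in Y.
\]

By (a), on $X\times Y$ each pre-activation in the block is the sum of a constant, one linear form in $\widehat h_s$ for each $s$, and a linear combination of earlier neurons \emph{of the same block}. For each $s$, these $w'$ linear forms span a space of dimension at most $d'$. Fix a basis of this space. Let $y(g)$ list, for all $s$, the values of the basis forms at $b_s(g)$ together with $q_s(g)$. This is a list of at most $H(d'+1)\le2Hd'$ real numbers.

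Now fix $i\in I$, a neuron of the block, and the statuses of the neurons preceding it in the block. Under these statuses, consider its pre-activation at $(f_i,g)$, multiplied by the positive number $\prod_s(p_s(f_i)+q_s(g))$. By~\eqref{eq:split}, this is a polynomial of degree at most $H$ in $y(g)$. There are at most $N2^w$ such polynomials, and their signs determine $\Pi(g)$. By (F2) and~\eqref{eq:par}, the number of values of $\Pi$ is at most
\begin{equation}\label{eq:count}
(22HN2^w)^{2Hd'}\le2^{4Hd'w}\le2^{\lambda N/500}.
\end{equation}

Call $i\in I$ a \emph{hit} for $g$ if the pointer of $g(i)$ lies in $L(f_i,\pi(f_i,g))$. A value of $\Pi$ fixes all these lists. For fixed lists, the fraction of $g\in\Gamma^N$ whose pointers land in at least $\gamma N$ of them is at most $2^N\rho^{\gamma N}\le2^{N-\lambda N/200}$. Since $\delta(Y)\le\Delta\le N$, the fraction of $g\in Y$ with at least $\gamma N$ hits is at most
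\[
2^{N}\cdot2^{\lambda N/500}\cdot2^{N-\lambda N/200}\le2^{-N}\le\gamma.
\]
Thus, the expected number of hits, which is $\sum_{i\in I}\theta_i$, is at most $2\gamma N$. As $f$ and $g$ are independent and $u$ is fresh, the probability in~\eqref{eq:list} is at most
\[
\sum_{i\in I}\Pr[x=i]\,\theta_i\le\frac1N\sum_{i\in I}\theta_i+\gamma\le3\gamma.
\]

\medskip
\emph{Step 2: returning to a rectangle.} Alice and Bob process the neurons of the block in order. The inputs from $X\times Y$ that are consistent with their announcements always form a rectangle, on which all neurons processed so far have constant statuses. On this rectangle, by~\eqref{eq:split}, the next pre-activation has the form required in Lemma~\ref{lem:partition}. They apply the lemma to this rectangle with $\eta=\gamma/n$, and Alice announces the part containing $f$. If the neuron has the same status at $(\widetilde f,g)$ for all $\widetilde f$ in this part, Bob announces that status. Otherwise, the protocol \emph{fails}. After the last neuron of the block, Alice announces $f(u)$, and then Bob announces $g(x)$.

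Given the previous announcements, $(f,g)$ is uniform on the current rectangle. Hence, the protocol fails with probability at most $w'\gamma/n\le\gamma$. A successful run ends in a rectangle $X'\times Y'$ that satisfies (a) for $j+1$. There are at most $(2J)^{w'}|\Gamma|^2\le\gamma2^{w'\kappa}$ such rectangles. So the probability of ending in one with $|X'||Y'|<2^{-w'\kappa}|X||Y|$ is at most $\gamma$. All the others satisfy (c) for $j+1$, and in particular $\delta(X')\le\Delta$.

In a successful run, everything that Bob says before his last announcement is the string $\pi(f,g)$. Therefore, \emph{$X'$ is determined by $f$ and $\pi(f,g)$}. If $f$ and $\pi$ come from a successful run with $\delta(X')\le\Delta$, let $L(f,\pi)$ be the set of coordinates that are not fresh for $X'$. In all other cases, let $L(f,\pi)$ be empty. By~\eqref{eq:fresh}, these lists have size at most $\rho N$, so~\eqref{eq:list} applies. Altogether, with probability at least $1-5\gamma=0.95$, the run is successful, $X'\times Y'$ satisfies (a) and (c), and $v$ is fresh for $X'$.

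It remains to look at the labels. By~\eqref{eq:fresh}, at most $\gamma N$ coordinates are not fresh for $Y$. Hence, with probability at least $(1-\gamma)/3-\gamma=0.32$, the label of $f(u)$ is $\go$ and $x$ is fresh for $Y$. For any such $f$, the label of $g(x)$ is $\go$ with probability at least $1/3-\gamma>0.32$. So both labels are $\go$ with probability greater than $0.1$, and some run has all the listed properties at once. For this run, $\phi^{2j+2}(1)=A_v$ everywhere on $X'\times Y'$. Thus, $X'$, $Y'$, and $v$ satisfy (a)--(c) for $j+1$.
\end{proof}

All hard inputs have $\phi(n)=n$, so the theorem also holds if the vector $h$ is allowed to depend on the last token.

The matching upper bound selects a packed number and then extracts its bits. This is the technique of~\cite{bmm,vys}, where the table is stored in the weights rather than given on input.

\begin{theorem}\label{thm:upper}
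For $2\le k\le n$ and any $d\ge1$, the function $\comp_n^k$ is computed by a 1-layer transformer with one head, embedding dimension $d$, and
\[
O\left(\min\left\{k\cdot\max\left\{\sqrt{n\log n},\ \frac{n\log n}{d}\right\},\ n\log^3n\right\}\right)
\]
neurons. For $k=2$, it is enough to have $O(\max\{\sqrt n,\,n/d\})$ neurons.
\end{theorem}

\begin{proof}
Take $K_1=Q_1=0$. Then $n\widehat h_1=\sum_i\mathrm{enc}(i,\phi(i))$. Thus, the MLP can be given any $d$ integers in which each binary digit is determined by a single token.

The MLP will work with non-negative integers bounded by a number $U$ that does not depend on $\phi$. For such integers $z,z'$ and a bit $\beta$,
\[
\mathbf 1[z\ge z']=\relu(z-z'+1)-\relu(z-z'),\qquad \beta z=\relu\big(z-U(1-\beta)\big).
\]
So it takes $O(1)$ neurons to compare two numbers, or to choose one of two numbers according to a bit. It also takes $O(1)$ neurons to remove the leading digit of an $\ell$-bit number: compare it with $2^{\ell-1}$ and subtract. Hence, $O(\ell)$ neurons extract all its digits.

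Put $b=\lceil\log(n+1)\rceil$, $D=\min\{d,\lceil\sqrt{n\log n}\rceil\}$, and $t=\lceil n/D\rceil$. Split $[n]$ into at most $D$ intervals of length at most $t$. Give the MLP the $tb$-bit numbers $W_s$ that list the values of $\phi$ on the $s$-th interval. To compute $\phi(v)$ from $v$, we use $O(D)$ neurons to find the interval of $v$, the position of $v$ in it, and the corresponding $W_s$. We then use $O(tb)$ neurons to extract the digits of this number and choose the required entry. This costs $O(D+(n\log n)/D)$ neurons. Doing it $k$ times gives the first term of the minimum.

For $k=2$, take $D=\min\{d,\lceil\sqrt n\rceil\}$ and store only the bit $\mathbf 1[\phi(i)=1]$ for each $i$. Store $\phi(1)$ in $b$ additional leading digits of $W_1$. After removing these digits, we need a single lookup of cost $O(D+n/D)$.

For the second term of the minimum, we use the standard simulation of parallel memory access by sorting:
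\begin{itemize}
\item[($*$)] Given numbers $W_1,\ldots,W_a$ and indices $s_1,\ldots,s_{a'}\in[a]$, one can compute all of $W_{s_1},\ldots,W_{s_{a'}}$ with $O((a+a')\log^2(a+a'))$ neurons.
\end{itemize}
Indeed, form the triples $(2s,0,W_s)$ for $s\in[a]$ and $(2s_i+1,i,0)$ for $i\in[a']$. Sort them by the first component using Batcher's network~\cite{batcher}, at $O(1)$ neurons per comparator. Going from left to right, let each triple with a positive second component copy the third component of its left neighbor. Finally, sort by the second component. The last $a'$ triples hold the answers.

With $a=a'=n$, statement ($*$) composes two functions, given by their tables, using $O(n\log^2n)$ neurons. We extract the table of $\phi$ from a single number with $O(n\log n)$ neurons, and obtain $\phi^k$ by repeated squaring with $O(\log k)$ compositions.
\end{proof}

\begin{corollary}
Fix $\varepsilon>0$ and the number of heads. For $3\le k\le n/2$ and $d\ge1$, put $S=k\cdot\max\{\sqrt{n\log n},\,(n\log n)/d\}$. If $S\le n^{1-\varepsilon}$, the least number of neurons in a 1-layer transformer of embedding dimension $d$ that computes $\comp_n^k$ is $\Theta(S)$. In general, it is within a polylogarithmic factor of $\min\{S,n\}$.
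\end{corollary}

\begin{proof}
The upper bounds are given by Theorem~\ref{thm:upper}. Take an optimal transformer, with $m=O(S)$ neurons. If $S\le n^{1-\varepsilon}$, then $\lambda\ge(\varepsilon/2)\log n$ for large $n$, and Theorem~\ref{thm:lower} gives $m=\Omega(S)$. In general, either $\lambda<C$ and $m=\Omega(n/\log n)$, or Theorem~\ref{thm:lower} gives $m=\Omega(S/\log n)$.
\end{proof}

\begin{theorem}
For $n\ge2$ and $k\in[n]$, the function $\parcomp_n^k$ is computed by a 1-layer transformer with one head, embedding dimension $\lceil\sqrt n\rceil+1$, and $O((\sqrt n+k)\log^2n)$ neurons.
\end{theorem}

\begin{proof}
We shift the $k$ relevant packed numbers so that the required digits line up, add them, and extract digits only once. Put $t=\lceil\sqrt n\rceil$, $b=\lceil\log(n+1)\rceil$, and $B=2^b>k$. For $s\in[t]$, give the MLP the number
\[
W_s=\sum_{j=0}^{t-1}\mathbf 1\big[\phi((s-1)t+j+1)=1\big]\cdot B^j,
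\]
omitting the terms where the argument of $\phi$ exceeds $n$. For $i\in[k]$, write $\phi(i)=(s_i-1)t+j_i+1$ with $s_i\in[t]$ and $0\le j_i<t$. The last coordinate lists all $s_i$ and $t-1-j_i$ in binary, and we extract its digits with $O(k\log n)$ neurons.

By ($*$), we obtain all $W_{s_i}$ with $O((t+k)\log^2n)$ neurons. Multiplying $W_{s_i}$ by $B^{t-1-j_i}$ takes $O(\log n)$ neurons: the binary digit of weight $2^a$ in the exponent chooses between the current number $z$ and $B^{2^a}z$. Now consider
\[
\sum_{i=1}^kW_{s_i}B^{t-1-j_i}.
\]
In base $B$, all digits of the summands are $0$ or $1$, so there are no carries. The digit of the sum at $B^{t-1}$ is the number of $i\in[k]$ with $\phi(\phi(i))=1$. The sum has at most $2tb$ bits, so $O(\sqrt n\log n)$ neurons recover this digit, which we take as the value of $\mathcal N$.
\end{proof}

For $k=\lfloor\sqrt n\rfloor$, both $\comp_n^k$ and $\parcomp_n^k$ make about $\sqrt n$ lookups in the same table. Both have split VC dimension at most $n\log n$ and protocols with $O(\sqrt n\log n)$ bits. Yet, with a constant number of heads, the first needs $\Omega(n/\log n)$ neurons and the second only $O(\sqrt n\log^2n)$. We do not know the right dependence on a polynomially large number of heads. For unrestricted $d$, Theorem~\ref{thm:lower} loses a factor of $\sqrt H$ at every step, but we have no construction in which extra heads make all the steps cheaper.

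\end{document}
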